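# Causal Forecasting without Mixing: Optimal Generalization Bounds for Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vankadara et al. (2022) bounded the risk of a vector autoregressive (VAR) forecaster under interventions, uniformly over models. Their bound multiplies the training error and a slow complexity term by twice the condition number of the autocovariance matrix. It needs a truncated loss and a sample longer than the mixing time. For sub-Gaussian noise, we prove a uniform bound with the optimal factor, a fast rate, no truncation and no mixing requirement. The condition number gives way to the ratio $v$ between the variance of the intervened variable and that of its noise. This ratio is added to the dimension in the complexity term, and a minimax lower bound matches the sum. For scalar processes of order $q$, we also locate the sample size at which such a guarantee becomes possible. It is $\exp\Theta(\sqrt{q\min\{q,\log v\}})$, so it is superpolynomial even when the variance is bounded.

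## 1 Introduction

A model fitted to an observed time series is often used to predict what happens when one variable is set by hand. Vankadara et al. (2022) showed that this is delicate even for an unconfounded VAR process, because the intervention breaks correlations on which the model may rely. Their Theorem 1 bounds the causal risk $\mathcal G$ of all VAR($p$) models by their training error $\hat{\mathcal S}$:

$$\mathcal G\le 2\kappa(\Sigma)\Big[\hat{\mathcal S}+\hat{\mathfrak R}_\mu+3M\sqrt{\log(4/\delta')/(2\mu)}\Big].\tag{1}$$

Here $\kappa(\Sigma)$ is the condition number of the autocovariance matrix, $\hat{\mathfrak R}_\mu$ is a Rademacher complexity, and the loss is truncated at $M$. The sample is cut into $2\mu$ blocks, each long enough for the process to mix.

Even for the true model and unlimited data, (1) overstates the risk by a factor $2\kappa(\Sigma)$. Strong correlation is also charged twice, since it raises $\kappa(\Sigma)$ and lowers $\mu$. This leads to our question.

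> *What does an intervention cost a forecaster, and how long must the trajectory be before this is the only cost?*

**Connection to Learning without Mixing.** Later work on least squares with dependent data removes the mixing time from the statistical rate, but keeps it in the burn-in (Ziemann and Tu, 2022; Ziemann et al., 2023). Combined with the risk comparison behind (1), it gives a relative excess causal risk of order $\kappa(\Sigma)D/n$ for $D$ regressors, once $n$ exceeds about $D$ mixing times. We obtain $(v+D)/n$, where $v\le\kappa(\Sigma)$, after a burn-in that involves no mixing time. Section 5 discusses related work.

**Our Contributions.**

a. We find the exact constant relating excess causal and statistical risks (Proposition 1).

b. We prove a uniform finite-sample bound that attains this constant, for every stable VAR process and every horizon (Theorem 1). One form of it requires no margin from the stability boundary (Theorem 2).

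c. We show that the one-step rate $(v+D)/n$ is minimax optimal (Theorem 3).

d. We show that every learner of linear forecasters needs a superpolynomial burn-in on scalar processes of bounded variance (Theorem 4). This determines the sample complexity at small error, up to constant factors and the constant in one exponent (Corollary 1).

## 2 Causal Risk in Autoregressive Forecasting

**Notation.** We write $\|U\|_B^2=\operatorname{tr}(UBU^\top)$, $|\cdot|$ for the Euclidean norm, $e_i$ for a basis vector and $L$ for the lag operator. Positive constants $c,C$ may change between occurrences. They depend only on the constant $K$ below.

**Statistical and Causal Models.** The process $x_t\in\mathbb R^d$ is the stationary solution of

$$\mathcal A(L)x_t=\epsilon_t,\qquad \mathcal A(z)=I-A_1z-\dots-A_qz^q,$$

where $\det\mathcal A(z)\ne0$ for $|z|\le1$. These equations are read as structural. The $\epsilon_t$ are i.i.d. Their coordinates are independent and centered, have variance $\sigma^2$, and satisfy $\mathbb Ee^{s\epsilon_{t,l}}\le e^{K^2\sigma^2s^2/2}$. Let $\mathcal F_t$ be the history up to time $t$.

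Fix a window $\nu\ge\max\{p,q\}$ and put $D=d\nu$. The vector $y_t=(x_t,\dots,x_{t-\nu+1})$ has covariance $\Sigma$. It obeys $y_{t+1}=Ay_t+\Pi^\top\epsilon_{t+1}$, where $A$ is the companion matrix and $\Pi=(I_d,0,\dots,0)$. A forecaster at horizon $\omega$ is a matrix $F\in\mathbb R^{d\times D}$. This includes every VAR($p$) model $\hat A$, through $F=\Pi\hat A^\omega$.

**Definition 1 (Risks; Vankadara et al., 2022).** The statistical risk is $\mathcal S(F)=\mathbb E|x_{t+\omega}-Fy_t|^2$. The causal risk $\mathcal G(F)$ is the same expectation under $do(x_{t,i}=x^*)$, with $x^*$ drawn independently from the marginal law of $x_{t,i}$. The training error is $\hat{\mathcal S}(F)=\frac1n\sum_{t=1}^n|x_{t+\omega}-Fy_t|^2$, and $\hat F$ minimizes it over all $F$.

Set $F_*=\Pi A^\omega$ and $\Psi_j=\Pi A^j\Pi^\top$. With or without the intervention,

$$x_{t+\omega}=F_*y_t+\xi_t,\qquad \xi_t=\sum_{j=0}^{\omega-1}\Psi_j\epsilon_{t+\omega-j},$$

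and $\xi_t$ is independent of $y_t$. With $\mathcal S_*=\mathbb E|\xi_t|^2$, it follows that

$$\mathcal S(F)-\mathcal S_*=\|F-F_*\|_\Sigma^2,\qquad \mathcal G(F)-\mathcal S_*=\|F-F_*\|_\Gamma^2.\tag{2}$$

Here $\Gamma$ is $\Sigma$ with the off-diagonal entries of row and column $i$ set to zero.

**Definition 2 (Variance ratios).** Put $v=\operatorname{Var}(x_{t,i})/\sigma^2$ and $\bar v=\lambda_{\max}(\operatorname{Cov}x_t)/\sigma^2$. Let $W_m=\operatorname{Cov}(y_{t+m}-A^my_t)$, and for $m\ge\nu$ let $\theta_m=\lambda_{\max}(W_m^{-1}\Sigma)$.

The number $\theta_m$ compares the stationary covariance with the covariance generated by $m$ steps of fresh noise. It decreases to $1$. Finally, we measure the size of the coefficients as in Basu and Michailidis (2015), by

$$\alpha=\max_{|z|=1}\|\mathcal A(z)\|\le1+\sum_j\|A_j\|.$$

## 3 Sharp Causal Generalization for VAR

We start at the population level. Let $R$ be the multiple correlation of $x_{t,i}$ with the other entries of $y_t$, and put $\zeta_*=1/(1-R)$.

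**Proposition 1 (Exact cost of an intervention).** We have $(1+R)^{-1}\Sigma\preceq\Gamma\preceq\zeta_*\Sigma$, and both constants are attained. Moreover,

$$\zeta_*\le\frac{\kappa(\Sigma)+1}2\qquad\text{and}\qquad\zeta_*\le v+\sqrt{v(v-1)}.$$

The second bound is an equality when $\nu>q$.

The gain over $2\kappa(\Sigma)$ can be arbitrarily large. If component $i$ is white noise and an independent component approaches a unit root, then $\zeta_*=1$ while $\kappa(\Sigma)\to\infty$.

**Theorem 1 (Finite-sample bound for VAR models).** Let $0<\delta<1$, $0<\eta\le1/2$ and $\ell=\log(8/\delta)$. Choose a block length $m$ with $\nu\le m\le n$ and put $\mu=\lfloor n/m\rfloor$. Define

$$H=Dh+D\log(\ell/\eta)+\ell,\qquad h=\begin{cases}\log\theta_m,&m<D,\\ \min\{\log\theta_m,\ D\log\mu\},&m\ge D.\end{cases}$$

If $\mu\ge CH/\eta^2$, then with probability at least $1-\delta$, all forecasters $F$ satisfy

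$$\mathcal G(F)\le\mathcal S_*+(1+\eta)\,\zeta\,\big(\hat{\mathcal S}(F)-\hat{\mathcal S}(\hat F)\big)+\frac{C\omega\mathcal S_*}{\eta n}\,\Delta.\tag{3}$$

One may always take $\zeta=\zeta_*\theta_m$ and $\Delta=\zeta H$. If $\nu>q$, one may take

$$\zeta=\zeta_*+\theta_m-1,\qquad \Delta=\theta_mH+v\,(\ell+H^2/n).$$

On the same event,

$$\mathcal S_*\le\hat{\mathcal S}(\hat F)+C\mathcal S_*\big(\sqrt{\omega\ell/n}+\omega H/n\big).\tag{4}$$

**Only excess training error is amplified.** Inserting (4) into (3) gives a bound of the form (1), with $(1+\eta)\zeta$ in place of $2\kappa(\Sigma)$. But (3) is stronger, since the noise level $\mathcal S_*$ has coefficient one. For a consistent estimator its right side converges to the optimal causal risk.

**The factor is optimal.** For a fixed process we may let $m\to\infty$ with $n$, so that $\zeta\to\zeta_*$. Any factor below $\zeta_*$ fails for the extremal forecaster of Proposition 1, by (2) and the ergodic theorem.

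**Blocks need not mix.** Theorem 1 allows $\theta_m$ to be arbitrarily large. When $\nu>q$, the cost $\theta_m-1$ of short blocks is added to the cost $\zeta_*$ of the intervention. The next lemma shows that the first cost is soon negligible beside the second.

**Lemma 1 (Variance controls memory).** For $m\ge\nu$, we have $\theta_m\le1+2\nu^2\alpha^2\bar v/m$. If $d=1$, then $\alpha\le\min\{2^q,e^{\sqrt{q\log v}}\}$.

**Theorem 2 (Causal generalization without mixing).** Let $\nu>q$, let $\delta,\eta,\ell$ be as above, and suppose that $n\ge C\alpha^2(\bar v/v)(D\ell/\eta)^8$. With probability at least $1-\delta$, all forecasters $F$ satisfy

$$\mathcal G(F)\le\mathcal S_*+(1+\eta)\,\zeta_*\big(\hat{\mathcal S}(F)-\hat{\mathcal S}(\hat F)\big)+\frac{C\omega\mathcal S_*}{\eta n}\big(v\ell+D\log(\ell/\eta)\big).$$

For scalar processes $\bar v=v$. Hence the single sample size $C4^q(\nu\ell/\eta)^8$ works on the whole stability region, and a polynomial one works whenever $\sum_j|A_j|$ is polynomially bounded. For example, let the coefficient of an AR(1) process tend to $1$. The mixing time diverges, but the burn-in stays fixed. The one-step remainder stays $O(1/n)$ times the variance of the series.

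## 4 Limits of Causal Generalization

In this section the noise is Gaussian and $\omega=1$. A learner is any map, possibly randomized, from $x_1,\dots,x_N$ to a forecaster $\tilde F$ with window $\nu\ge q$.

**Theorem 3 (The rate is locally minimax).** Fix any stable VAR($q_0$) process with $q_0<q$ and variance ratio $v_0$. Let $N\ge(dq)^2$. For every learner there is a stable VAR($q$) process, with spectral density within a factor $2$ of the given one, such that with probability at least $1/4$,

$$\mathcal G(\tilde F)-\mathcal S_*\ge c\,\mathcal S_*\,\frac{v_0+d(q-q_0)}N.$$

For $q_0\le q/2$ and $\nu=q+1$, this matches Theorem 2 up to a constant. The worst-case growth of the burn-in cannot be avoided either.

**Theorem 4 (The burn-in is necessary).** Let $d=1$ and $q,v\ge C$. Put $N_0=\exp(c\sqrt{q\min\{q,\log v\}})$ and suppose that $\nu,N\le N_0$. For every learner there is a stable AR($q$) process with variance ratio at most $v$ such that, with probability at least $1/4$,

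$$\mathcal G(\tilde F)-\mathcal S_*\ge\tfrac12\big(\mathcal S(\tilde F)-\mathcal S_*\big)\ge c\,\sigma^2\nu^{-9}.$$

The hard processes contain two extremely slow oscillations, damped by a filter so that the total variance stays small. A good forecaster must locate both frequencies. A short trajectory carries too little information to do so.

Let $N^*(q,v,\varepsilon)$ be the least $N$ at which some learner with window $q+1$ achieves $\mathcal G(\tilde F)-\mathcal S_*\le\varepsilon\sigma^2$ with probability at least $4/5$, on every stable Gaussian AR($q$) process with variance ratio at most $v$.

**Corollary 1 (Sample complexity of causal forecasting).** Let $q,v\ge C$, $\varepsilon\le cq^{-9}$ and $s=\min\{q,\log v\}$. Then

$$c\Big(\frac{v+q}\varepsilon+e^{c\sqrt{qs}}\Big)\le N^*(q,v,\varepsilon)\le C\Big(\frac{v+q}\varepsilon+e^{C\sqrt{qs}}\Big).$$

Least squares attains the upper bound.

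## 5 Related Work

**Causal Generalization and Covariate Shift.** The framework and the identities (2) are from Vankadara et al. (2022), the closest earlier work. The comparison of $R$ with $\kappa(\Sigma)$ is Wielandt's inequality. For independent data, well-specified covariate shift is governed by $\operatorname{tr}(\Sigma^{-1}\Gamma)/n$ (Ge et al., 2024). This trace equals $D+2v-2$ when $\nu>q$, so our rate is the one that theory suggests. Our contribution is to prove it from a single trajectory, uniformly up to the stability boundary, and to find when it starts to hold.

**Learning from Dependent Data.** Simchowitz et al. (2018) and Ziemann (2022) bound parameter errors without mixing, for systems started at zero. They compare the empirical covariance with matrices like $W_m$. Lemma 3 follows their approach, together with the averaging over perturbed directions of Oliveira (2016) and Mourtada (2022). We additionally need the constant $1-\eta$ and a stationary start of arbitrary size.

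Tu et al. (2022) treat prediction beyond the training length. In our setting their cost of extrapolation corresponds to $\theta_m$. Their lower bounds are for regressions whose coefficients are decoupled from the dynamics.

**Lag Augmentation.** Fitting one extra lag turns the newest regressor into an innovation. This idea is due to Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996). Montiel Olea and Plagborg-Møller (2021) use it for asymptotic inference that is uniform in persistence. We use it in finite samples when $\nu>q$.

**Hard Linear Systems.** Tsiamis and Pappas (2021) prove exponential lower bounds for parameter recovery, and a growth estimate related to Lemma 2. Their hard directions are weakly excited and so matter little for prediction. Theorem 4 concerns the prediction risk itself.

## 6 Discussion and Conclusion

The cost of an intervention is set by one multiple correlation. With one extra lag, and after a burn-in that does not depend on mixing, this cost also covers the effect of slow mixing.

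Our results have limits. We assume sub-Gaussian noise where (1) truncates the loss; Appendix D shows that truncation alone does not make the two risks comparable. The lower bounds concern linear one-step forecasters evaluated on a fresh stationary window, as in Definition 1. They do not apply to forecasting the continuation of the training path. We have not optimized the exponent $8$ in Theorem 2, and the constants in the exponents of Corollary 1 do not match.

# Supplementary Material

## A Background

We rescale so that $\sigma=1$, and use four standard facts.

**(F1)** If $Q$ is a finite sum of squares of linear forms in the noise, then $\mathbb E\exp(cQ/\mathbb EQ)\le2$. Each form is sub-Gaussian relative to its variance, and Jensen's inequality handles the sum.

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $(\mathcal H_t)$ be a filtration. Suppose $z_t$ is $\mathcal H_{t-1}$-measurable, $u_t$ is $\mathcal H_t$-measurable and conditionally $K$-sub-Gaussian, and $\Lambda\succ0$ is $\mathcal H_0$-measurable. Put $V=\sum_{t\le n}z_tz_t^\top$. With probability at least $1-e^{-s}$,

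$$\Big|(\Lambda+V)^{-1/2}\sum_{t\le n}z_tu_t\Big|^2\le K^2\big(\log\det(I+\Lambda^{-1}V)+2s\big).$$

**(F3)** (Durbin–Levinson; Brockwell and Davis, 1991, §5.2.) A stable AR($q$) process has partial autocorrelations $\phi_j\in(-1,1)$ with $v=\prod_{j\le q}(1-\phi_j^2)^{-1}$. Its polynomial is $a_q$, where $a_0=1$ and $a_j(z)=a_{j-1}(z)-\phi_jz^ja_{j-1}(1/z)$.

**(F4)** (Fano.) If an event has probability at most $\pi$ under the product of the laws of $X$ and $Y$, then its probability under their joint law is at most $(I(X;Y)+\log2)/\log(1/\pi)$.

## B Proofs of the Upper Bounds

**Proof of Proposition 1.** Split $u^\top y_t=X+Y$ with $X=u_ix_{t,i}$. Then $u^\top\Gamma u=\mathbb EX^2+\mathbb EY^2$, and

$$|u^\top\Sigma u-u^\top\Gamma u|=2|\mathbb EXY|\le R\,u^\top\Gamma u.$$

Equality holds, with either sign, when $\pm Y$ attains the multiple correlation and has the variance of $X$. The two resulting vectors have the same Euclidean norm. Hence $\kappa(\Sigma)\ge(1+R)/(1-R)=2\zeta_*-1$.

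The residual variance of $x_{t,i}$ after regression on the other entries is $v(1-R^2)$. It is at least $1$, since $\epsilon_{t,i}$ is independent of those entries and of $x_{t,i}-\epsilon_{t,i}$. If $\nu>q$, then $x_{t,i}-\epsilon_{t,i}$ is a linear function of those entries, so the residual variance equals $1$. Solving for $R$ finishes the proof. ∎

**Proof of Lemma 1.** Let $T=\Sigma^{-1/2}A\Sigma^{1/2}$. Since $W_m=\Sigma-A^m\Sigma(A^m)^\top$, we have $\|T\|\le1$ and $\|T^m\|^2=1-1/\theta_m$. With $k=\lfloor m/\nu\rfloor\ge m/(2\nu)$, this gives $1-1/\theta_m\le e^{-k/\theta_\nu}$, and so $\theta_m\le1+\theta_\nu/k$.

The block triangular Toeplitz matrix with symbol $\mathcal A$ maps $y_{t+\nu}-A^\nu y_t$ to $\nu$ consecutive noise vectors. Its norm is at most $\alpha$, so $W_\nu\succeq\alpha^{-2}I$. Cauchy–Schwarz gives $\Sigma\preceq\nu\bar vI$. Thus $\theta_\nu\le\nu\alpha^2\bar v$.

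For $d=1$, (F3) gives $\alpha\le\prod(1+|\phi_j|)$ and $\sum\phi_j^2\le\log v$. Both bounds on $\alpha$ follow. ∎

**Lemma 2 (Growth of fresh variance).** If $m\ge D$ and $\mu\ge\max\{D,5\}$, then $W_n\preceq\mu^{9D}W_m$.

*Proof.* Put $k=\lfloor m/D\rfloor$ and $N=\lceil n/k\rceil\le2D(\mu+1)$, so that $2N\le\mu^3$. For $l<N$, interpolate $z^l$ at the eigenvalues of $A^k$ in Newton form. The divided difference of order $j$ is a sum of $\binom lj$ monomials of modulus at most $1$. It multiplies a polynomial whose coefficients have absolute sum at most $2^j$. By Cayley–Hamilton,

$$A^{kl}=\sum_{j<D}c_{lj}A^{kj},\qquad \sum_j|c_{lj}|\le(2N)^D.$$

Hence $|u^\top A^{r+kl}\Pi^\top|^2\le(2N)^{2D}\sum_{j<D}|u^\top A^{r+kj}\Pi^\top|^2$. Summing over $0\le r<k$ and $0\le l<N$ gives $W_n\preceq(2N)^{2D+1}W_{kD}\preceq\mu^{9D}W_m$. ∎

**Lemma 3 (Lower bound on the empirical covariance).** Let $V=\sum_{t=1}^ny_ty_t^\top$. Under the hypothesis of Theorem 1, there is an $\mathcal F_0$-measurable matrix $\Lambda\succeq nW_m$ such that, with probability at least $1-2e^{-\ell}$,

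$$V\succeq(1-\eta)\Lambda,\qquad D\log\big(1+\operatorname{tr}(\Lambda^{-1}V)/D\big)\le CH.$$

*Proof.* We prove this with $1-8\eta$ for $\eta\le1/16$. Rescaling $\eta$ changes only the constants.

*Step 1: one direction.* Let $u^\top W_mu=1$. Then $u^\top y_t=b+X$, where $b$ is $\mathcal F_{t-m}$-measurable, $X$ is centered and independent of $\mathcal F_{t-m}$, $\mathbb EX^2=1$ and $\mathbb EX^4\le C$. The characteristic function $\varphi$ of $X$ satisfies $|\varphi(r)|\le(1+|\varphi(r)|^2)/2\le1-r^2/2+Cr^4$. For a standard normal $g$ we have $e^{-sx^2}=\mathbb Ee^{\mathrm i\sqrt{2s}gx}$, so

$$\mathbb E\big[e^{-s(b+X)^2}\mid\mathcal F_{t-m}\big]\le\mathbb E|\varphi(\sqrt{2s}g)|\le e^{-s+Cs^2}.$$

Iterate this along each residue class modulo $m$ in $(m,\mu m]$, and combine the classes by Hölder's inequality. This gives

$$\mathbb E\big[e^{-su^\top Vu/m}\mid\mathcal F_0\big]\le e^{-(\mu-1)(s-Cs^2)}.$$

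Since $(\mu-1)m\ge(1-\eta/2)n$, Chernoff's bound yields, for every $u$,

$$\mathbb P\big(u^\top Vu<(1-\eta)\,n\,u^\top W_mu\mid\mathcal F_0\big)\le e^{-c\eta^2\mu}.\tag{5}$$

*Step 2: choice of $\Lambda$.* We choose $\Lambda$ and a number $\Theta\ge1$ such that $\log\Theta\le11h$ and

$$\mathbb P\big(u^\top Vu<(1-2\eta)u^\top\Lambda u\mid\mathcal F_0\big)\le2e^{-c\eta^2\mu},\qquad \mathbb P\big(\operatorname{tr}(\Lambda^{-1}V)>C\ell\Theta D\big)\le e^{-\ell}.\tag{6}$$

If $h=\log\theta_m$, take $\Lambda=nW_m$ and $\Theta=\theta_m$, and apply (5) and (F1).

Otherwise $m\ge D$ and $h=D\log\mu$. Let $V_0$ and $V_1$ be the analogues of $V$ for $A^ty_0$ and $y_t-A^ty_0$. Take $\Theta=\mu^{9D+2}$ and $\Lambda=nW_m+V_0/\Theta$. The matrix $V_1$ is independent of $\mathcal F_0$, and $\mathbb EV_1\preceq\mu^{9D}nW_m$ by Lemma 2. The trace bound follows from $V\preceq2V_0+2V_1$, $V_0\preceq\Theta\Lambda$ and (F1).

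For the first bound, normalize $nu^\top W_mu=1$. If $u^\top V_0u\le\eta\Theta$, then $u^\top\Lambda u\le1+\eta$ and (5) suffices. Suppose instead that $u^\top V_0u>\eta\Theta$. Since $\eta\mu\ge1$, (F1) gives $u^\top V_1u\le\eta\Theta/4$ with probability at least $1-2e^{-c\mu}$. The triangle inequality then gives $u^\top Vu\ge u^\top V_0u/4\ge u^\top\Lambda u$.

*Step 3: all directions.* Put $\bar V=\Lambda^{-1/2}V\Lambda^{-1/2}$. Call $u$ deficient if $u^\top\bar Vu<(1-2\eta)|u|^2$. By (6) and Fubini, the expected fraction of deficient points in the ball of radius $2$ is at most $2e^{-c\eta^2\mu}$.

Suppose that $\operatorname{tr}\bar V\le C\ell\Theta D$ and that a unit vector $u_0$ has $|\bar V^{1/2}u_0|\le1-4\eta$. Let $w$ be uniform in the ball of radius $r=\eta/\sqrt{2C\ell\Theta}$. Then $\mathbb E_w|\bar V^{1/2}w|^2\le\eta^2/2$. So for at least half of these $w$,

$$|\bar V^{1/2}(u_0+w)|\le1-3\eta<\sqrt{1-2\eta}\,|u_0+w|.$$

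The deficient fraction is then at least $\frac12(r/2)^D$. By Markov's inequality this has probability at most $4(2/r)^De^{-c\eta^2\mu}$, which is at most $e^{-\ell}$ because $D\log(2/r)\le CH$. ∎

Let $\Xi$ be the $n\times d$ matrix with rows $\xi_t^\top$.

**Lemma 4 (Multi-step noise).** Let $Z$ have $\mathcal F_t$-measurable rows $z_t^\top$, and let $\Lambda\succ0$ be $\mathcal F_0$-measurable. With probability at least $1-e^{-\ell}$,

$$\|(\Lambda+Z^\top Z)^{-1/2}Z^\top\Xi\|_F^2\le C\omega\mathcal S_*\big(\log\det(I+\Lambda^{-1}Z^\top Z)+\ell\big).$$

*Proof.* Let $\psi_{jl}$ be the nonzero rows of $\Psi_j$, so that $\sum_{j,l}|\psi_{jl}|^2=\mathcal S_*$. By Cauchy–Schwarz over $j$, the left side is at most $\omega\sum_{j,l}|\psi_{jl}|^2Q_{jl}$. Here $Q_{jl}$ is the left side of (F2) for $u_t=\psi_{jl}\epsilon_{t+\omega-j}/|\psi_{jl}|$ and $\mathcal H_t=\mathcal F_{t+\omega-j}$.

By (F2), $X_{jl}=(Q_{jl}/K^2-\log\det(I+\Lambda^{-1}Z^\top Z))_+$ satisfies $\mathbb Ee^{X_{jl}/4}\le2$. By Jensen's inequality, so does their average with weights $|\psi_{jl}|^2/\mathcal S_*$. Apply Markov's inequality. ∎

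**Proof of Theorem 1.** *The factor.* We claim that $\Gamma\preceq\zeta W_m$. This is immediate for $\zeta=\zeta_*\theta_m$.

If $\nu>q$, there is a vector $g$ with $g_i=1$ and $g^\top y_t=\epsilon_{t,i}$. It satisfies $\Sigma g=W_mg=e_i$. Write $B_{-i}$ for $B$ without row and column $i$. Block inversion gives $B^{-1}=gg^\top+(0\oplus B_{-i}^{-1})$ for both $B=\Sigma$ and $B=W_m$. Therefore

$$W_m^{-1}\preceq\Sigma^{-1}+(\theta_m-1)(0\oplus\Sigma_{-i}^{-1})\preceq(\zeta_*+\theta_m-1)\Gamma^{-1},$$

where we used $\Gamma=v\oplus\Sigma_{-i}$. This proves the claim.

*Uniformity.* Apply Lemma 3 with $\eta/4$. The normal equations give, for every $F$,

$$\hat{\mathcal S}(F)-\hat{\mathcal S}(\hat F)=\frac1n\|F-\hat F\|_V^2\ge\frac{1-\eta/4}\zeta\|F-\hat F\|_\Gamma^2.$$

Put $U=\hat F-F_*$. Then

$$\|F-F_*\|_\Gamma^2\le(1+\eta/4)\|F-\hat F\|_\Gamma^2+(1+4/\eta)\|U\|_\Gamma^2.$$

So (3) follows once we show that $\|U\|_\Gamma^2\le C\omega\mathcal S_*\Delta/n$.

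*The least squares error.* Let $Y$ have rows $y_t^\top$, and let $P_Y$ project onto its column space. We have $\Lambda+V\preceq3V$, and $\log\det(I+\Lambda^{-1}V)\le CH$ by the inequality of arithmetic and geometric means. Lemma 4 gives

$$\tfrac n2\|U\|_{W_m}^2\le\|U\|_V^2=\|P_Y\Xi\|_F^2\le C\omega\mathcal S_*H.\tag{7}$$

This proves the case $\Delta=\zeta H$.

*The intervened column.* Let $\nu>q$. The intervention adds $(x^*-x_{t,i})e_i$ to $y_t$, so

$$\|U\|_\Gamma\le\|U\|_\Sigma+\sqrt{2v}\,|Ue_i|.\tag{8}$$

By (7), $\|U\|_\Sigma^2\le C\omega\mathcal S_*\theta_mH/n$. Let $Z$ be $Y$ without column $i$, and let $u=(\epsilon_{t,i})_{t\le n}$. Column $i$ of $Y$ differs from $u$ by an element of the column space of $Z$. Partitioned regression therefore gives

$$Ue_i=\Xi^\top r/|r|^2,\qquad r=(I-P_Z)u.$$

Each of the following estimates costs a further failure probability $e^{-\ell}$.

1. We have $n/2\le|u|^2\le2n$, by Bernstein's inequality.
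2. We have $|\Xi^\top u|^2\le C\omega\mathcal S_*n\ell$, by Lemma 4 with the single column $u$ and regularizer $n$.
3. We have $|P_Zu|^2\le CH$. Apply (F2) with regularizer $\Lambda_{-i}$, and with $\mathcal H_{t-1}$ generated by $\mathcal F_{t-1}$ and $(\epsilon_{t,l})_{l\ne i}$. The conclusions of Lemma 3 pass to principal submatrices, since $0\oplus\Lambda_{-i}^{-1}\preceq\Lambda^{-1}$.

Thus $|r|^2\ge n/4$. Also, by (7),

$$|\Xi^\top r|\le|\Xi^\top u|+\|P_Z\Xi\|_F|P_Zu|\le C\sqrt{\omega\mathcal S_*}\,(\sqrt{n\ell}+H).$$

Hence $|Ue_i|^2\le C\omega\mathcal S_*(\ell+H^2/n)/n$, and (8) gives the second choice of $\Delta$.

*The noise level.* The variables $|\xi_t|^2/\mathcal S_*$ are nonnegative, with mean $1$ and second moment at most $C$. They are independent within residue classes modulo $\omega$. Hölder's inequality gives

$$\mathbb E\exp\big(-s\|\Xi\|_F^2/(\omega\mathcal S_*)\big)\le e^{-(n/\omega)(s-Cs^2)}.$$

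So $\|\Xi\|_F^2/n\ge\mathcal S_*(1-C\sqrt{\omega\ell/n})$, except with probability $e^{-\ell}$. Now (4) follows from (7) and $n\hat{\mathcal S}(\hat F)=\|\Xi\|_F^2-\|P_Y\Xi\|_F^2$. The total failure probability is at most $7e^{-\ell}<\delta$. ∎

**Proof of Theorem 2.** Put $x=D\ell/\eta$, $\mu_0=\lceil C_1x^3\rceil$ and $m=\lfloor n/\mu_0\rfloor$. The hypothesis on $n$, with $C$ large relative to $C_1$, gives

$$\mu_0\le\mu\le2\mu_0,\qquad m\ge\max\{D,\ 2\nu^2\alpha^2\mu\bar v/v\}.$$

Since $h\le D\log\mu$, we have $H/\eta^2\le3x^2\log\mu$. So Theorem 1 applies when $C_1$ is large.

Lemma 1 gives $\theta_m-1\le v/\mu$. As $\zeta_*\ge v$, this implies $\zeta\le(1+\eta)\zeta_*$. It also implies $(\theta_m-1)H\le v$ and $Dh\le Dv/\mu\le v$. Finally $H^2\le\mu^2\le n$. Hence $\Delta\le C(v\ell+D\log(\ell/\eta))$. Replace $\eta$ by $\eta/3$. ∎

## C Proofs of the Lower Bounds

**Proof of Theorem 3.** We use Assouad's method. Let $\mathcal A_0$ be the given polynomial, $\Sigma_0$ its window covariance, and $\beta=c_0/\sqrt N$ with $c_0\le1/4$. Consider

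$$\mathcal A_B=(I-B)\mathcal A_0,\qquad B(z)=\sum_{j=1}^{q-q_0}B_jz^j,\qquad B_j\in\{\pm\beta\}^{d\times d}.$$

On the unit disc, $\|B(z)\|\le dq\beta\le c_0$. So each $\mathcal A_B$ is stable, and its spectral density is within a factor $2$ of the given one.

If $B$ and $B'$ differ in one entry, then $\mathcal A_{B'}=(I+E)\mathcal A_B$ with $\|E(z)\|_F\le3\beta$. The covariances of the first $q$ observations then agree up to factors $1\pm C\beta$, and contribute at most $Cdq\beta^2$ to the Kullback–Leibler divergence. Each later observation contributes $\frac12\mathbb E|E(L)\epsilon_t|^2\le5\beta^2$. For small $c_0$, the two laws are within $1/10$ in total variation.

Define $|||U|||^2=\|U\|_{\Sigma_0}^2+v_0|Ue_i|^2$. Every process satisfies $\Gamma\succeq\Sigma/2$ and $\Gamma\succeq ve_ie_i^\top$. Hence $\|U\|_\Gamma^2\ge|||U|||^2/6$ under every $B$. Since $\mathcal A_0(L)$ whitens the given process, the optimal forecasters satisfy

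$$|||F_B-F_{B'}|||^2=\sum_j\|B_j-B_j'\|_F^2+v_0|(B_1-B_1')e_i|^2.$$

This is a weighted Hamming distance with total weight $w=4\beta^2d\,(d(q-q_0)+v_0)$.

Draw $B$ uniformly, and let $F_{\tilde B}$ be the candidate nearest to $\tilde F$. Each entry of $\tilde B$ is wrong with probability at least $0.45$. The Hamming distance is at most $w$ and has mean at least $0.45w$, so it exceeds $w/5$ with probability above $1/4$. Finally, $|||\tilde F-F_B|||\ge\frac12|||F_{\tilde B}-F_B|||$ and $\mathcal S_*=d$. ∎

**Proof of Theorem 4.** The first inequality follows from Proposition 1. New symbols in this proof are local to it, and $q$ is large. Put $s=\min\{q,\log v\}$ and

$$J=\lceil10\sqrt{q/s}\rceil,\quad k=\lfloor\sqrt{qs}/20\rfloor,\quad M=\lfloor e^{k/40}\rfloor,\quad\gamma=M^{-3},\quad\tau=M^9,\quad r=1-1/\tau.$$

Then $(k+4)J\le q$ and $10\le J\le C\log M$. We choose $c$ so that $N_0\le M$.

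*Step 1: a damping filter.* Define

$$f(z)=\sum_{j=0}^{J-1}(1-j/J)z^j,\qquad g=1+\frac{2(f-1)}{J-1},\qquad b=g^kf^4.$$

On the unit circle, $2\operatorname{Re}f-1$ is the Fejér kernel. So $\operatorname{Re}f\ge1/2$ and $\operatorname{Re}g\ge1-1/(J-1)\ge e^{-2/J}$ on the closed unit disc. Also $b(0)=1$, $f(1)=(J+1)/2$ and $g(1)=2$. For $|z|\le1+1/J$ we have $|f'|\le J^2/2$ and $|g'|\le2J$. We need three consequences.

- **(b1)** If $|z-1|\le1/(4J)$, then $|g|\ge3/2$ and $|f|\ge3J/8$. Hence $|b|\ge(3/2)^k$ and $|b'/b|\le2q$.
- **(b2)** On the rest of the unit circle, $|(1-z)^4b|\ge ce^{-2k/J}\ge cv^{-1/100}$. Indeed, $(1-z)f=1-J^{-1}\sum_{j=1}^Jz^j$, and this normalized Dirichlet sum has modulus at most $1-c$ there.
- **(b3)** The coefficients of $1/b=\sum_j\beta_jz^j$ satisfy $|\beta_j|\le2^{k+8}(1+1/(2J^2))^{-j}$. This is Cauchy's estimate, since $|f|\ge1/4$ and $|g|\ge1/2$ for $|z|\le1+1/(2J^2)$.

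*Step 2: the processes.* Draw $\lambda=(\lambda_1,\lambda_2)$ uniformly from $[\gamma,2\gamma]\times[3\gamma,4\gamma]$, and set

$$\chi(z)=\prod_{j=1}^2(1-re^{\mathrm i\lambda_j}z)(1-re^{-\mathrm i\lambda_j}z).$$

Let $\chi(L)w_t=\epsilon_t$ and $b(L)x_t=w_t$. Then $x$ is a stable autoregression with polynomial $b\chi$, of degree at most $q$.

For $|\vartheta|\le\pi$, the quantity $|\chi(e^{\mathrm i\vartheta})|^2$ is within constant factors of $\prod_{j,\pm}(\tau^{-2}+(\vartheta\pm\lambda_j)^2)$. So the spectral measure of $w$ has:

- mass at most $C\tau\gamma^{-6}$ on $|\vartheta|\le5\gamma$;
- mass at least $c\tau\gamma^{-6}$ within $1/\tau$ of each peak $\pm\lambda_j$;
- density at most $C\vartheta^{-8}$ on $|\vartheta|>5\gamma$.

By (b1) and (b2),

$$\operatorname{Var}x_t\le CM^{27}(2/3)^{2k}+Cv^{1/50}\le v,$$

because $27/40<2\log(3/2)$ and $v\ge C$.

Each quadratic factor of $\chi$ equals $(1-rz)^2+2r(1-\cos\lambda_j)z$. Hence, for $|z|\le2$,

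$$|\chi(z)-(1-z)^4|\le C\gamma^2(\gamma^2+|1-z|^2).\tag{9}$$

Write $\nabla=1-L$ and $\nabla^4w_t=\epsilon_t+u_t$. The drift $u_t=(\nabla^4-\chi(L))w_t$ depends only on $\lambda$ and the past. Integrating against the spectral measure and using (9) gives

$$\mathbb E(\nabla^jw_t)^2\le C\tau\gamma^{2j-6}\ \ (0\le j\le3),\qquad \mathbb Eu_t^2\le CM^3,\qquad \mathbb E(\nabla u_t)^2\le CM^{-3}.\tag{10}$$

*Step 3: the sample carries little information.* We show that

$$I(\lambda;x_1,\dots,x_M)\le2\log M+C.\tag{11}$$

First we absorb the remote past. Put $\rho_t=\sum_{l\le-M-4}\beta_{t-l}w_l$ for $t\ge1$, and $\rho_t=0$ otherwise. Let $h_t=b(L)\rho_t$ and $\tilde w=(w_t+h_t)_{t=-M-3}^M$. Then

$$x_t=\sum_{l=-M-3}^t\beta_{t-l}\tilde w_l\qquad(1\le t\le M),$$

so it suffices to bound $I(\lambda;\tilde w)$. The correction $h_t$ depends only on times up to $-M-4$, and it vanishes for $t\le0$. The coefficients of $b$ are nonnegative and sum to $b(1)\le M^C$. So (b3) and (10) give $\|h_t\|_{L^2}\le M^Ce^{-M/(4J^2)}\le1/M$.

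Next we bound from below the entropy of $\tilde w$ given $\lambda$. For $j\le3$, the variance of $w_t$ given its $j$ predecessors is the minimal spectral integral of $|P|^2$ over monic $P$ of degree $j$. One of the four points $e^{\pm\mathrm i\lambda_l}$ is at least $\gamma/4$ from every zero of $P$. So this variance is at least $c\tau\gamma^{2j-6}$. Each of the other $2M$ entries contains a fresh innovation. The conditional entropy is therefore at least $E_0-C$, where

$$E_0=\frac12\sum_{j=0}^3\log(\tau\gamma^{2j-6})+M\log(2\pi e).$$

For the unconditional entropy, change variables to $(\nabla^j\tilde w_{-M})_{j\le3}$ and $X=(\nabla^4\tilde w_t)_{t=1-M}^M$. This map has determinant $\pm1$, and $X_t=\epsilon_t+u_t+\nabla^4h_t$. By (10), the component of $X$ along the constant unit vector has second moment at most $CM^4$. The orthogonal component has dimension $2M-1$, and its expected squared norm is at most

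$$\sum_t\mathbb E(X_t-u_{1-M})^2=2M+\sum_t\mathbb E(u_t-u_{1-M}+\nabla^4h_t)^2\le2M+C.$$

Gaussian laws maximize entropy for given second moments. Together with (10), this bounds the entropy of $\tilde w$ by $E_0+2\log M+C$, which proves (11).

*Step 4: a pointwise estimate.* Let $\varrho=1/(16\nu)$ and $\Omega=\{|z-1|\le\varrho\}$. Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the unit circle. We claim that every polynomial $P$ of degree at most $\nu$ satisfies

$$\sup_\Omega|P/b|\le C\sqrt\nu\,\|P/b\|_2.\tag{12}$$

Put $b^\#(z)=z^\nu b(1/z)$. The function $P/b$ is analytic in the closed unit disc. The function $P/b^\#$ is analytic for $|z|\ge1$, including at infinity. They have equal modulus on the unit circle. So their mean squares on circles inside and outside it, respectively, are at most $\|P/b\|_2^2$.

If $|z|\ge1$ and $|z-1|\le2\varrho$, then (b1) gives $|b^\#(z)/b(z)|\le C$. The area integral of $|P/b|^2$ over $|z-1|\le2\varrho$ is thus at most $C\varrho\|P/b\|_2^2$. The mean value inequality on discs of radius $\varrho$ gives (12).

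*Step 5: a forecaster is good for few $\lambda$.* Fix $F$ and put $\phi(z)=(1-\sum_{j=1}^\nu F_jz^j)/b(z)$, which does not depend on $\lambda$. Then $\mathcal S(F)-\mathcal S_*=\|\phi/\chi-1\|_2^2$. Call $F$ good for $\lambda$ if this is at most $c_2\nu^{-9}$, where $c_2$ is a small constant.

Suppose $F$ is good for $\lambda$. Then $\|\phi-\chi\|_2\le16\sqrt{c_2}\,\nu^{-9/2}$. By (12), (9) and $\nu\le M$,

$$|\phi(z)-(1-z)^4|\le\varrho^4/50\qquad\text{on }\Omega.$$

By Rouché's theorem, $\phi$ has exactly four zeros $z_1,\dots,z_4$ in $\Omega$, all within $\varrho/2$ of $1$. On $\partial\Omega$ we have $\prod_l|z-z_l|\le6|\phi(z)|$. The maximum principle extends this to $\Omega$.

Let $z$ be one of the four points $re^{\pm\mathrm i\lambda_j}\in\Omega$. The function $\phi/\chi-1$ is analytic in the unit disc and has norm at most $1$. By Cauchy–Schwarz, its modulus at $z$ is at most $(1-r^2)^{-1/2}\le\sqrt\tau$. Also $|\chi(z)|\le C\gamma^3/\tau$. Hence

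$$\prod_l|z-z_l|\le C\gamma^3\tau^{-1/2}=C\gamma^4M^{-3/2}.\tag{13}$$

Each of the four points thus has a zero within $C\gamma M^{-3/8}$. The points are at least $\gamma/2$ apart, so these zeros are distinct, and each point is at least $\gamma/4$ from the other three zeros. Applying (13) again, each point is within $C\gamma M^{-3/2}$ of its own zero.

The zeros depend only on $F$. So each $\lambda_j$ is confined to a set of prior probability at most $CM^{-3/2}$, and $F$ is good with prior probability at most $CM^{-3}$.

*Conclusion.* By (11) and (F4), the learner's output is good with probability at most

$$\frac{2\log M+C}{3\log M-C}\le\frac34.$$

Hence it fails with probability at least $1/4$ for some $\lambda$. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 to $\hat F$ with $\nu=q+1$, $\eta=1/2$ and $\delta=1/5$. It uses $n+q+1$ observations, and Lemma 1 gives $\alpha^2q^8\le Ce^{C\sqrt{qs}}$.

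Theorem 4 gives the exponential lower bound. For the other term, apply Theorem 3 to an AR(1) process with variance ratio $v/2$, at $N=\lfloor c(v+q)/\varepsilon\rfloor\ge q^2$. Shorter samples cannot do better, since a learner may discard data. The larger of the two lower bounds is at least half their sum. ∎

## D Truncated Losses

Let $\mathcal G^M$ and $\mathcal S^M$ be the risks under the square loss truncated at $M$.

**Gaussian noise.** By Proposition 1, the covariance of the forecast residual under the intervention is at most $\zeta_*$ times its observational covariance. Anderson's inequality and $\min\{M,\zeta_*x\}\le\zeta_*\min\{M,x\}$ give $\mathcal G^M\le\zeta_*\mathcal S^M$. So $\zeta_*$ also replaces $2\kappa(\Sigma)$ for the truncated loss of (1).

**Arbitrary noise.** No comparison depending only on $\Sigma$ holds for all noise laws. Let $x_{t,2}=\epsilon_{t,2}$ be a random sign, and let $x_{t,1}=x_{t-1,2}+\epsilon_{t,1}$. Let $\epsilon_{t,1}$ equal $\pm\sqrt M$ with probability $1/(2M)$ each, and $0$ otherwise. Then $\Sigma$ does not depend on $M$.

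Take $\nu=2$ and $\omega=i=1$, and add $\lambda(x_{t,1}-x_{t-1,2})$ to the first coordinate of the optimal forecast. On observational data the added term is nonzero with probability $1/M$, so $\mathcal S^M\le3$. Under the intervention it is nonzero with probability at least $1/2$, so $\liminf_{\lambda\to\infty}\mathcal G^M\ge M/2$.
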